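\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\aggr}{\mathrm{aggr}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\begin{document}
\title{Power limits of sequential rejection with sample splitting\\ in a dense Gaussian layout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mandozzi and B\"uhlmann combine repeated sample splitting with sequential rejection, using building blocks that may be exchanged to gain power. We study how much can be gained in a Gaussian one-way layout with $s$ screened variables and at least $s^2$ observations per variable, where at most $s^{1/4}$ coefficients are zero and the others are positive. The gain is the asymptotic reduction, relative to their Holm-type method, of the sample size needed to detect almost all active variables. With non-random multiplicity adjustments common to all splits, the gain is at most $2$, whatever the tests. Full-sample Bonferroni already achieves this. An adjustment that favours the variables looking weakest in the first half sample gains $3+2\sqrt2\approx5.83$. For one-sided $z$-tests and polynomially many splits, we prove that this constant is optimal over all adjustments, aggregation rules and cluster collections. For arbitrary tests and polynomially many splits the gain is at most $4+2\sqrt2\approx6.83$, whereas the best procedure with familywise error control gains $8$.
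\end{abstract}

{\bf Keywords and phrases:} Familywise error rate; Graphical procedure; Inheritance procedure; Linear model; Lower bound; Multiple testing; Sample splitting; Sequential rejection principle; Singleton true detection.

\section{Introduction}
A standard way to improve a procedure that controls the familywise error rate (FWER) is to pass the level of each rejected hypothesis on to the remaining ones. Mandozzi and B\"uhlmann (2015), abbreviated MB, develop this idea for the linear model
\[
\mathbf Y=\mathbf X\beta^0+\boldsymbol\eps,\qquad \boldsymbol\eps\sim\mathcal N_n(0,\sigma^2\mathrm{Id}),
\]
with p-values obtained by repeated sample splitting. Their method has four building blocks: screening, testing, multiplicity adjustment and aggregation. Any blocks satisfying six assumptions may be used. The blocks that MB try give small gains over non-sequential methods, and this leaves open whether much better ones exist.

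We study this question when nearly all of the $s$ screened variables are active, so that nearly all of the level is available to be passed on. The design is a one-way layout. An active variable has a half-sample $z$-statistic with mean at least $\sqrt{2\log(s)/\kappa}$. For given coefficients, $\kappa$ is inversely proportional to the sample size. We ask for the critical $\kappa$ up to which almost all active variables can be detected individually. With at most $s^{1/4}$ inactive variables, our results are as follows.

\begin{center}
\begin{tabular}{|p{9.6cm}|c|}
\hline
Procedures & critical $\kappa$\\
\hline\hline
The Holm-type method of MB & $1$\\
\hline
Non-random adjustments common to all splits, with any valid p-values, even from the full sample & $2$\\
\hline
Adjustments computed from the first half sample, with one-sided $z$-tests and polynomially many splits & $3+2\sqrt2$\\
\hline
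The same with arbitrary tests & in $[3+2\sqrt2,\,4+2\sqrt2]$\\
\hline
All procedures with FWER control & $8$\\
\hline
\end{tabular}
\end{center}

The three middle rows are the main results, and the other two serve as benchmarks. No predetermined monotone rule for passing on the level moves the threshold of full-sample Bonferroni. Sample splitting does move it, by a factor of almost three, and needs no sequential step to do so. Still, no choice of building blocks with polynomially many splits is fully efficient.

\paragraph{Relation to other work.}
MB build on the multi sample splitting of Meinshausen et al.\ (2009), the sequential rejection principle of Goeman and Solari (2010) and the inheritance procedure of Goeman and Finos (2012). Monotone Bonferroni weights also underlie the procedures of Hommel et al.\ (2007) and Bretz et al.\ (2009). These papers establish error control and compare particular procedures. We know of no earlier bound on the detection threshold of the whole class.

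Weights estimated by sample splitting appear in Rubin et al.\ (2006) and Wasserman and Roeder (2006), and Yu and Guo (2026) allocate and recycle the level using screening statistics. In a sparse model, Guo and Romano (2017) find that a single split at best matches full-sample Bonferroni. Gui et al.\ (2026) obtain gains from splitting for composite null hypotheses, and record the general view that it loses power for point nulls. Our construction gains for point nulls in a dense model. The constant $8$ is attained by the known adaptive Bonferroni procedure (Finner and Gontscharuk, 2009; Guo, 2009). Sources of the proof techniques are given where they are used.

\paragraph{Outline of the paper.}
Section \ref{sec:blocks} fixes the model and the class of methods. Section \ref{sec:fixed} treats non-random adjustments. Section \ref{sec:random} gives the new adjustment and the bounds for the full class, and extends the bounds to Shaffer improvements. The proofs are in the Appendix.

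\section{The model and the four building blocks}\label{sec:blocks}

\subsection{The one-way layout}
Let $\sigma=1$ and $\mathbf X=\mathrm{Id}_s\otimes\mathbf 1_\nu$, with $\nu\ge s^2$ even. Thus each variable $j\in[s]=\{1,\dots,s\}$ has its own vector $D_j$ of $\nu$ independent $\mathcal N(\beta^0_j,1)$ observations. Put $\theta_j=\beta_j^0\sqrt{\nu/2}$. The level $\alpha\in(0,1)$ and $\kappa>0$ are fixed, $s\to\infty$, and
\[
\mu=\sqrt{2\log(s)/\kappa}.
\]
For $\phi\in[0,1)$, let $\Theta(\kappa,\phi)$ consist of the vectors $\theta$ with at most $s^\phi$ zero entries and all other entries at least $\mu$. Write $\PP_*$ for the law under $\theta=(\mu,\dots,\mu)$.

Let $R\subseteq[s]$ be the set of $j$ for which a procedure rejects $\theta_j=0$. The procedure \emph{succeeds} at $(\kappa,\phi)$ if $\PP_\theta[j\in R]\to1$ uniformly over $\theta\in\Theta(\kappa,\phi)$ and active $j$. It \emph{fails} at $\kappa$ if
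\begin{equation}\label{eq:fail}
\limsup_{s\to\infty}\PP_*[\,|R|\ge\eta s\,]\le\alpha\quad\mbox{for every }\eta>0 .
\end{equation}
Failure rules out success for every $\phi$.

We regard the layout as an idealization of the problem that remains once screening has found a block of correlated variables. To see the connection, append rows on which all $s$ variables share the same values, and add one variable that has these values and is zero elsewhere. Scaling up the new rows drives all correlations to one, while the least squares estimates of the $s$ coefficients do not change. Our theorems are stated for the layout itself.

\subsection{The building blocks}
The sample is split into two halves $B$ times, independently and uniformly at random. Let $\cF_b$ be generated by the splits and by the data in the first half of split $b$. Let $U_j^b$, $Z_j^b$ and $T_j$ be the sums of the entries of $D_j$ over the first half, the second half and the full sample, each scaled to have variance one.

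Assumptions (A1) and (A2) of MB ask that each screened set have fewer than $n/2$ elements and contain the active variables with probability at least $1-\delta$. Their error bound tends to $\alpha$ when $B\delta\to0$. In that case, under $\PP_*$, all screened sets equal $[s]$ with probability tending to one. We therefore take them to be $[s]$.

Let $\cC$ be any collection of clusters containing the singletons. Split $b$ provides a p-value for each cluster, written $p_j^b$ for $\{j\}$. It also provides $\cF_b$-measurable adjustments $m_C^b(\cR)\in[1,\infty]$ for $C\in\cC$ and $\cR\subseteq\cC$. The examples of MB use the first half only through the screened set, but their assumptions do not require this. Finally, $\aggr:[0,1]^B\to[0,1]$ is a nondecreasing Borel function, whose arguments are truncated at one. The remaining assumptions read as follows.
\begin{itemize}
\item[(A3)] If $\theta_j=0$, then $\PP_\theta[p_j^b\le t\mid\cF_b]\le t$ for all $t\ge0$, and likewise for the other clusters.
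\item[(A4)] $m_C^b(\cR)$ is nonincreasing in $\cR$.
\item[(A5)] $\sum_{C\in\cC\setminus\cR}1/m_C^b(\cR)\le1$ for all $\cR$.
\item[(A6)] For valid p-values $p_1,\dots,p_B$ with any joint law and all constants $m_b\in[1,\infty]$,
\[
\PP[\aggr(p_1m_1,\dots,p_Bm_B)\le\alpha]\le\frac\alpha B\sum_{b=1}^B\frac1{m_b}.
\]
\end{itemize}
Both the partial F-test and the \emph{one-sided $z$-test} $p_j^b=1-\Phi(Z_j^b)$ satisfy (A3). The latter is the most powerful test on the second half against $\theta_j>0$.

\subsection{The procedure}
Start with $\cR=\emptyset$. Add every cluster $C$ whose p-values, multiplied by $m_C^b(\cR)$, aggregate to at most $\alpha$, and repeat until nothing changes. We call this a \emph{modular method}. For $I\subseteq[s]$, define the weight
\[
w_j^b[I]=1\big/m^b_{\{j\}}\big(\cC\setminus\{\{i\}:i\in I\cup\{j\}\}\big)\in[0,1].
\]
It does not depend on whether $j\in I$. By (A4) and (A5),
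\begin{equation}\label{eq:w}
w_j^b[I]\mbox{ is nonincreasing in }I,\qquad \sum_{j\in I}w_j^b[I]\le1 .
\end{equation}
If $j$ is rejected in a step before which no member of $I$ was rejected, then (A4) gives
\begin{equation}\label{eq:rej}
\aggr\big(p_j^1/w_j^1[I],\dots,p_j^B/w_j^B[I]\big)\le\alpha ,
\end{equation}
where $p/0=\infty$. The lower bounds use the algorithm only through (\ref{eq:w}) and (\ref{eq:rej}).

\subsection{Two benchmarks}
The Holm-type method of MB uses singletons, F-tests and $m^b_{\{j\}}(\cR)=s-|\cR|$. It aggregates by $Q(\gamma)$, the empirical $\gamma$-quantile divided by $\gamma$, or by $(1-\log\gamma_{\min})\inf_{\gamma>\gamma_{\min}}Q(\gamma)$. Here $\gamma$ or $\gamma_{\min}$ is fixed in $(0,1)$.

\begin{prop}\label{prop:bench}
(a) The Holm-type method succeeds at $(\kappa,\phi)$ if $\kappa<1$, and fails at every $\kappa>1$.

(b) If $\kappa<\min(8,2/\phi)$, some procedure with FWER at most $\alpha$ succeeds at $(\kappa,\phi)$. No such procedure succeeds if $\kappa>2/\phi$, and every such procedure fails if $\kappa>8$.
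\end{prop}

\section{Non-random multiplicity adjustments}\label{sec:fixed}
When the screened sets equal $[s]$, the Bonferroni, Holm, hierarchical and inheritance adjustments of MB are non-random and the same in all splits.

\begin{theo}\label{theo:fixed}
Assume (A4)--(A6), with adjustments that are non-random and do not depend on $b$. Let the $p_j^b$ be any functions of the full sample and the splits such that $\PP_\theta[p_j^b\le t]\le t$ whenever $\theta_j=0$. Then, for any $B$ and $\cC$, the method fails at every $\kappa>2$.
\end{theo}

With $B=1$ and $\aggr(x)=x$, the theorem covers every sequential Bonferroni procedure with prespecified monotone weights. Fixed-sequence, fallback and graphical procedures are examples. The constant is sharp, because $T_j$ has mean $\sqrt2\,\theta_j$ and so full-sample Bonferroni succeeds for $\kappa<2$.

The reason for the bound is that (A4) forbids taking weight back from a hypothesis that has not been rejected. A small random set of unrejected variables therefore keeps most other weights low, and this leaves a larger set unrejected. After finitely many repetitions the set contains almost all variables. The difficulty is that arbitrary tests can coordinate to remove a few well-chosen members of each set. Lemma \ref{lem:heavy} shows that such removals have little effect.

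\section{Adjustments that use the first half sample}\label{sec:random}

\subsection{Favouring the weakest variables}
Let $r_j^b$ be the rank of $U_j^b$ among $U_1^b,\dots,U_s^b$, with rank one for the \emph{smallest} value, and let $h_s=\sum_{i\le s}1/i$. Take $\cC$ to be the singletons, and
\begin{equation}\label{eq:rank}
m^b_{\{j\}}=h_s\,r_j^b,\qquad \aggr(x)=\min\big(1,B\min_bx_b\big),\qquad B=s^2 .
\end{equation}
The aggregation rule is $Q(1/B)$.

\begin{theo}\label{theo:rank}
With partial F-tests or one-sided $z$-tests, the method (\ref{eq:rank}) satisfies (A3)--(A6) and has FWER at most $\alpha$. It succeeds at $(\kappa,\phi)$ whenever $\kappa<\min(3+2\sqrt2,\,2/\phi)$.
\end{theo}

Given the data, $U_j^b+Z_j^b$ is nearly constant in $b$. The split that is best for testing variable $j$ is thus the one in which $j$ looks worst on the first half, and (\ref{eq:rank}) gives $j$ a large weight in that split. Validity is kept because the two halves are unconditionally independent. The method does not need to know $\kappa$ or $\phi$. By Proposition \ref{prop:bench}(b), its threshold is optimal among all procedures with FWER control when $\phi\ge6-4\sqrt2\approx0.343$.

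\subsection{Limits for all building blocks}
The method (\ref{eq:rank}) never passes on any level. One might hope to gain more by making it sequential.

\begin{theo}\label{theo:main}
Consider a modular method satisfying (A3)--(A6), with arbitrary $\cF_b$-measurable adjustments and with $B\le s^{C}$ for some constant $C$.
\begin{itemize}
\item[(a)] If the singletons are tested by one-sided $z$-tests, the method fails at every $\kappa>3+2\sqrt2$.
\item[(b)] With arbitrary tests, it fails at every $\kappa>4+2\sqrt2$.
\end{itemize}
\end{theo}

Theorems \ref{theo:rank} and \ref{theo:main}(a) match. For $\kappa<8$ the proof cannot rest on FWER control alone, by Proposition \ref{prop:bench}(b). We instead select a random set of active variables whose data resemble those of inactive ones. Monotonicity forces the method to leave this whole set unrejected with probability at least $1-\alpha-o(1)$. The set then absorbs the weight that the other variables would need.

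\subsection{Shaffer improvements}
Let $\cC$ be a tree. MB call $\mathcal U\subseteq\cC$ congruent if it can be the set of all false hypotheses. Their Shaffer improvement replaces $m_C^b(\cR)$ by the maximum of $m_C^b(\mathcal U)$ over congruent $\mathcal U\supseteq\cR$ with $C\notin\mathcal U$. Theorems \ref{theo:fixed} and \ref{theo:main} remain true for the improved methods, with $2\alpha$ on the right of (\ref{eq:fail}).

To see this, order the leaves so that every cluster is an interval, and colour them alternately with two colours. Deleting from $\cC$ any set of singletons of one colour leaves a congruent collection. Hence the improved weights $\tilde w$ satisfy $\sum_{j\in I}\tilde w_j^b[I]\le2$, and $\tilde w/2$ satisfies (\ref{eq:w}). For $\alpha<1/2$ the proofs apply to $\tilde w/2$ at level $2\alpha$, with $F_j(w)$ replaced by $F_j(\min(2w,1))$ in Section \ref{sec:pf1} and $f_b(x)$ by $f_b(x/2)$ in Section \ref{sec:pf3}. For $\alpha\ge1/2$ there is nothing to prove.

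\section{Conclusions}
In the dense layout, better building blocks reduce the sample size needed by the Holm-type method of MB by a factor of $3+2\sqrt2$. With one-sided $z$-tests and polynomially many splits this is the exact limit, and a non-sequential method attains it.

For other tests, including the two-sided F-test, we do not determine the exact limit. For F-tests it lies between $3+2\sqrt2$ and $4+2\sqrt2$. All results are first-order asymptotics for singleton detections with coefficients of a common sign. They do not exclude useful gains from sequential rejection at a fixed $s$ or for larger clusters, and we make no claim about the performance of (\ref{eq:rank}) in small samples.

\section{Appendix}

\subsection{Notation and a preliminary lemma}
Put $\Lambda=e^{\mu^2/2}$. Then $s=\Lambda^\kappa$, and $1-\Phi(x\mu)=\Lambda^{-x_+^2+o(1)}$ uniformly for bounded $x$. Let $\ell_j=\exp(\mu^2-\sqrt2\mu T_j)$ be the likelihood ratio of $\theta_j=0$ to $\theta_j=\mu$.

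Put $\tau=\log(s)/s$. Call the splits \emph{balanced} if, for every $j$ and $k\le3$, any $k$ halves from distinct splits have a fraction $2^{-k}+O(\tau)$ of the entries of $D_j$ in common. Since $\nu\tau^2\ge\log^2s$, Hoeffding's inequality for sampling without replacement shows that polynomially many splits are balanced with probability tending to one. In Sections \ref{sec:pf2} and \ref{sec:pf3} we condition on balanced splits. Error terms there are uniform in $j$, $b$ and the splits.

Let $\bar\PP_x$ be the law under which the $\theta_j$ are independent, equal to $0$ with probability $q=\Lambda^x/s$ and equal to $\mu$ otherwise. The next lemma is a standard sparse-mixture calculation (Ingster, 1997; Donoho and Jin, 2004).

\begin{lemm}\label{lem:plant}
If $(1+t)(x+2t)<t\kappa$ for some $t\in(0,1]$, the total variation distance between the laws of the data under $\bar\PP_x$ and $\PP_*$ tends to zero.
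\end{lemm}
\begin{proof}
For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min(|z|,z^2)\le|z|^{1+t}$. Also $\EE_*\ell_1^{1+t}=\Lambda^{2t(1+t)}$. So the squared Hellinger distance is at most $sq^{1+t}\EE_*|\ell_1-1|^{1+t}\le2\Lambda^{(1+t)(x+2t)-t\kappa}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bench}}
\begin{proof}
(a) If $\kappa<1$, then $sp_j^b\to0$ in probability for each split, uniformly over active $j$. By Markov's inequality the same holds for any fixed empirical quantile over the splits, which gives success. If $\kappa>1$, let $K$ be the set of $j$ with $p_j^b\le2/s$ in at least a fraction $\gamma$ (or $\gamma_{\min}$) of the splits. Markov's inequality gives $\EE_*|K|=o(s)$. When $|K|<s/2$, induction over the steps gives $R\subseteq K$.

(b) Let $c=(\sqrt\kappa-\sqrt2)_+\,\mu$ and $\hat m=(1+\#\{i:T_i\le-c\})/\Phi(-c)$. Reject $j$ if $1-\Phi(T_j)\le\alpha/\hat m$. If there are $m_0$ true nulls, each is rejected with probability at most
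\[
\alpha\,\Phi(-c)\,\EE\big[1/(1+\mathrm{Bin}(m_0-1,\Phi(-c)))\big]\le\alpha/m_0 .
\]
On $\Theta(\kappa,\phi)$ we have $\EE\hat m\le2/\Phi(-c)+s^\phi$. If $\kappa<\min(8,2/\phi)$, this is $O(\Lambda^{2-\eps})$ for some $\eps>0$. Active variables have $1-\Phi(T_j)\le\Lambda^{-2+o_P(1)}$, so the procedure succeeds.

For the converse, work under $\bar\PP_{2+\eps}$ with $\eps$ small. All but $o_P(s)$ variables have $\ell_j\ge\Lambda^{-2-\eps/2}$. Given the data, the $\theta_j$ are independent, and each of these variables is null with odds at least $\Lambda^{\eps/2}/s$. Rejecting $\eta s/2$ of them therefore causes a false rejection with conditional probability tending to one. Hence $\bar\PP_{2+\eps}[|R|\ge\eta s]\le\alpha+o(1)$. If $\kappa\phi>2$, the prior is asymptotically concentrated on $\Theta(\kappa,\phi)$, which excludes success. If $\kappa>8$, Lemma \ref{lem:plant} with $t=1$ gives (\ref{eq:fail}).
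\end{proof}

\subsection{Proof of Theorem \ref{theo:fixed}}\label{sec:pf1}
A \emph{$q$-sample} is a random subset of $[s]$ containing each index independently with probability $q$. The following proof pairs a forward with a backward martingale, a device used by Aden-Ali et al.\ (2023) for leave-one-out bounds in learning theory.

\begin{lemm}\label{lem:heavy}
Let non-random weights $w_j[I]$ satisfy (\ref{eq:w}), let $k\ge1$, and put $H(I)=\{j\in[s]:w_j[I]>1/k\}$. If $L$ is a $q$-sample, then with probability at least $1-e^{-k}$,
\[
\max_{|K|\le k}|H(L\setminus K)|\le48k/q .
\]
\end{lemm}
\begin{proof}
The set $H(I)$ decreases in $I$, and $|H(I)\cap I|\le k$. Give the indices independent uniform times $t_j\in[0,1]$. Put $L_t=\{j:t_j\le t\}$ and $L=L_q$. Let $M$ count the $j$ with $q/4<t_j\le q/2$ and $j\in H(L_{t_j})$. The last condition is the same just before and just after $j$ enters.

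In reversed time each member of $L_t$ leaves at rate $1/t$, so the count has intensity at most $k/t$. Its exponential martingale gives $\EE e^M\le\exp((e-1)k\log2)\le e^{2k}$. In forward time the intensity on $(q/4,q/2]$ is
\[
|H(L_t)\setminus L_t|/(1-t)\ge\big(|H(L_{q/2})|-k\big)_+ .
\]
Since $1-e^{-1}>1/2$, the exponential martingale now gives $\EE\exp\{-M+\frac q8(|H(L_{q/2})|-k)\}\le1$. By the Cauchy--Schwarz inequality,
\[
\EE\exp\{q|H(L_{q/2})|/16\}\le e^{17k/16}.
\]
Given $L$, the set $L_{q/2}$ avoids a maximizing $K$ with probability at least $2^{-k}$, and then $H(L\setminus K)\subseteq H(L_{q/2})$. Therefore $\EE\exp\{q\max_K|H(L\setminus K)|/16\}\le2^ke^{17k/16}\le e^{2k}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fixed}]
Let $F_j(w)=\{\aggr(p_j^1/w,\dots,p_j^B/w)\le\alpha\}$. These events increase in $w$, and by (A6) they have probability at most $\alpha w$ when $\theta_j=0$.

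Since $\kappa>2$, Lemma \ref{lem:plant} applies for some $x_0\in(0,\kappa-2)$ and a small $t$. So we may work under $\bar\PP_{x_0}$. Let $I_0$ be the set of null variables and $\Omega=\{R\cap I_0=\emptyset\}$. By (\ref{eq:w}) and (\ref{eq:rej}) with $I=I_0$, the event $\Omega$ has probability at least $1-\alpha$. Call a $q$-sample $L$ \emph{blocked} if $|L\cap R|1_\Omega=o_P(qs)$. The set $I_0$ is blocked.

For $x\ge0$, the set $J_x=\{j:\theta_j=\mu,\ T_j\le\mu\sqrt x\}$ is a $q_x$-sample with $q_x=\Lambda^{-(\sqrt2-\sqrt x)_+^2+o(1)}$. On $\{j\in J_x\}$ we have $1/\ell_j\le\Lambda^{x-(\sqrt2-\sqrt x)^2}$. Changing $\theta_j$ to zero therefore gives
\begin{equation}\label{eq:change}
\bar\PP_{x_0}[j\in J_x,\ F_j(w)]\le w\,q_x\Lambda^{x+o(1)} .
\end{equation}

\emph{Claim.} Let $L$ be $I_0$ or one of the sets $J_{x'}$. Suppose that $L$ is a blocked $q$-sample, that $q=o(q_x)$, and that $qs\ge\Lambda^{x+c}$ for a constant $c>0$. Then $J_x$ is blocked.

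Fix $\eps>0$ and take $k=\eps qs$. Outside an event of vanishing probability, $K=L\cap R$ has at most $k$ elements on $\Omega$. By (\ref{eq:rej}) with $I=L\setminus K$, each rejected $j$ satisfies $F_j(1/k)$ or lies in $H(L\setminus K)$. By (\ref{eq:change}), only $o_P(q_xs)$ members of $J_x$ are of the first kind.

For the second kind, condition on $L$. With probability tending to one, $|L|\le2qs$ and the bound of Lemma \ref{lem:heavy} holds. There are then at most $2^{2qs}$ possible sets $H(L\setminus K)$, each of size at most $48\eps s$. Indices outside $L$ belong to $J_x$ independently, with probability at most $2q_x$. By Chernoff's bound, a given one of these sets contains more than $200\eps q_xs$ members of $J_x\setminus L$ with probability at most $e^{-\eps q_xs}$. As $q=o(q_x)$, the union bound over the possible sets tends to zero, and $|L|=o(q_xs)$. Since $\eps$ is arbitrary, the claim follows.

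Choose an irrational $\Delta\in(0,\kappa-2)$. The claim with $L=I_0$ shows that $J_0$ is blocked. For $x<2$ we have $q_xs\ge\Lambda^{\kappa-2+x+o(1)}$ and $q_x=o(q_{x+\Delta})$, so the claim leads from $J_x$ to $J_{x+\Delta}$. After finitely many steps, $J_x$ is blocked for some $x>2$. For this $x$ we have $q_x\to1$. Hence $|R|1_\Omega=o_P(s)$, which gives (\ref{eq:fail}).
\end{proof}

\subsection{Proof of Theorem \ref{theo:rank}}\label{sec:pf2}
\begin{proof}
The weights $1/(h_sr_j^b)$ are $\cF_b$-measurable, sum to one and do not depend on $\cR$. This gives (A4) and (A5), and (A6) is a union bound. By (A3), each split causes a false rejection with probability at most $\alpha/B$.

Put $k=\sqrt\kappa$ and fix $j$ with $\theta_j=a\mu$, $a\ge1$. The variables $U_j^b$ and $Z_j^b$ have means $(1+O(\tau))a\mu$. Denote centering by a tilde. The Gaussian variables $(\tilde Z_j^b-\tilde U_j^b)/2$ have variance $1/2$ and pairwise covariances $O(\tau)$. By the Sudakov--Fernique inequality and Gaussian concentration, their maximum over $b$ is
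\[
(1+o_P(1))\sqrt{\log B}=(k+o_P(1))\mu .
\]
Moreover $\tilde Z_j^b+\tilde U_j^b-\sqrt2\,\tilde T_j$ has standard deviation $O(\tau)$, so $\max_b|\tilde Z_j^b+\tilde U_j^b|=O_P(1)$.

Let $b$ be the maximizing split. For $a\le2k$ we obtain
\[
U_j^b=(a-k+o_P(1))\mu,\qquad Z_j^b=(a+k+o_P(1))\mu,\qquad p_j^b\le\Lambda^{-(a+k)^2+o_P(1)} .
\]
The last bound also holds for the F-test, whose variance estimates have $n/2-s$ degrees of freedom and converge to one uniformly over the splits. For $a>2k$ the same argument gives $p_j^b\le s^{-4}$ with probability tending to one. This suffices for rejection whatever the rank, so assume $a\le2k$.

The chosen split depends on the data only through $D_j$. Applying Markov's inequality to the other active variables and to the inactive ones gives
\[
r_j^b\le\Lambda^{o_P(1)}\Big(1+\Lambda^{k^2-(1+k-a)_+^2}+\Lambda^{\phi k^2-(k-a)_+^2}\Big).
\]
Thus $Bh_sr_j^bp_j^b\le\Lambda^{-\min(d_1,d_2,d_3)+o_P(1)}$, where
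\[
d_1=(a+k)^2-2k^2,\quad d_2=d_1+(1+k-a)_+^2-k^2,\quad d_3=d_1+(k-a)_+^2-\phi k^2 .
\]
All three are nondecreasing in $a\ge1$, so take $a=1$. Then $d_1=d_2=(1+k)^2-2k^2$, which is positive because $k<1+\sqrt2$. If $k\ge1$, then $d_3=2-\phi\kappa>0$. If $k<1$, then $d_3>(2-\phi)k^2>0$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:pf3}

\subsubsection{Aggregation and decoupling}
The first lemma is a weighted version of the representation of p-value merging functions by Vovk et al.\ (2022). It uses the following duality of Kellerer (1984). For a Borel set $A\subseteq[0,1]^B$, the supremum of the probability of $A$ over laws with marginals $\pi_b$ equals $\inf\sum_b\int g_b\,d\pi_b$. The infimum is over Borel functions $g_b:[0,1]\to[0,1]$ with $\sum_bg_b(x_b)\ge1$ on $A$.

\begin{lemm}\label{lem:cal}
Assume (A6) and let $\alpha'>\alpha$. There are nonincreasing $f_b:[0,\infty]\to[0,\infty)$ with $\int_0^\infty f_b\le\alpha'$ such that $\aggr(x)\le\alpha$ implies $B^{-1}\sum_bf_b(x_b)\ge1$.
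\end{lemm}
\begin{proof}
Consider the nonnegative nonincreasing families $(f_b)$ that vanish on $[1,\infty]$ and satisfy the implication. Let $\mathcal K$ be the convex set of vectors that dominate $(\int f_b)_b$ for some such family.

Fix $v\in(0,\infty)^B$ and a small $t>0$. Let $\pi_b$ be the law of $\min(1,p/(tv_b))$ for uniform $p$, and let $A=\{\aggr\le\alpha\}$. By (A6) and duality, there are $g_b$ as above with $\sum_b\int g_b\,d\pi_b\le t\alpha B^{-1}\sum_bv_b+t^2$. Since $A$ is a lower set, we may replace $g_b(x)$ by $\inf_{x'\le x}g_b(x')$. With $c=\sum_bg_b(1)$, the bound becomes
\[
c+t\sum_bv_b\int_0^1\big(g_b-g_b(1)\big)\le\frac{t\alpha}B\sum_bv_b+t^2 .
\]
In particular $c=O(t)$. The functions $f_b=B(g_b-g_b(1))/(1-c)$, extended by zero, form a family of the required kind. Letting $t\to0$ gives $\inf_{y\in\mathcal K}\sum_bv_by_b\le\alpha\sum_bv_b$. This extends to all $v\ge0$, because $\mathcal K$ lies in the nonnegative orthant. As $\mathcal K$ is convex and an upper set, the separation theorem puts $(\alpha,\dots,\alpha)$ in its closure.
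\end{proof}

For $\lambda\in[0,1]^s$, let $I_\lambda$ contain each $j$ independently with probability $\lambda_j$. The next inequality is related to the hypercontractivity for monotone Poisson functionals of Nourdin et al.\ (2020).

\begin{lemm}\label{lem:dec}
Let $F:2^{[s]}\to[0,1]$ be nonincreasing, and put $h(\lambda)=\EE F(I_\lambda)$ for fixed $\lambda$. If $\lambda_1,\dots,\lambda_s$ are independent random variables in $[0,\zeta]$ and $k\le1/\zeta$ is a positive integer, then
\[
\EE\big[h(\lambda)^k\big]\le h\big((1-k\zeta)\EE\lambda\big)^k .
\]
\end{lemm}
\begin{proof}
As a function of one coordinate, $h=a(1-c\lambda_j)$ with $a\ge0$ and $c\in[0,1]$. For $x\in[0,\zeta]$ we have $(1-x)^k\le1-kx(1-k\zeta)$. Together with Bernoulli's inequality, this gives
\[
\EE(1-c\lambda_j)^k\le1-kc(1-k\zeta)\EE\lambda_j\le\big(1-c(1-k\zeta)\EE\lambda_j\big)^k .
\]
Replace the coordinates one at a time.
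\end{proof}

\subsubsection{A criterion for failure}
Let $\kappa>3+2\sqrt2$. Fix $\alpha'\in(\alpha,1)$ and the functions of Lemma \ref{lem:cal}. Since $\alpha'$ is arbitrary, it suffices to prove (\ref{eq:fail}) with $\alpha'$ on the right. Let $\eps\in(0,0.01)$ be small enough in terms of $\kappa$, and put
\[
N=\Lambda^{2+\eps},\qquad q=N/s,\qquad\zeta=(\log s)^{-4}.
\]
Let $\PP_j$ be the law with $\theta_j=0$ and all other entries equal to $\mu$. Its density with respect to $\PP_*$ is $\ell_j$, and on $\cF_b$ it is $\ell_j^b=\EE_*[\ell_j\mid\cF_b]$.

\begin{lemm}\label{lem:crit}
Let $A_j$ and $G_j$ be events determined by $D_j$, such that $j$ is never rejected on $A_j$ and $\PP_*[G_j]\to1$. Let $V_j^b\in\cF_b$ contain $G_j$, and put
\[
\lambda_j=\zeta1_{A_j}+\min(q\ell_j,\zeta)1_{G_j\setminus A_j},\qquad\lambda_j^b=\EE_*[\lambda_j\mid\cF_b].
\]
Suppose that for every fixed $\rho\in(0,1)$,
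\begin{equation}\label{eq:crit}
\PP_j\big[V_j^b,\ \lambda_j^b<(1-\rho)q\ell_j^b\big]=o(1/N).
\end{equation}
Then $\limsup\PP_*[|R|\ge\eta s]\le\alpha'$ for every $\eta>0$.
\end{lemm}
\begin{proof}
Given the data $D$, draw $I=I_\lambda$. Let $k=\lceil\log^3s\rceil$, so that $k\zeta\to0$. Given $\cF_b$, draw $I^b$ with independent inclusion probabilities $(1-k\zeta)\lambda_j^b$. Let $\pi_j^b$ be the conditional law of $w_j^b[I^b]$ given $\cF_b$, and let $\omega_j^b$ be its mean. Since $w_j^b[I^b]$ does not depend on whether $j\in I^b$, (\ref{eq:w}) gives
\begin{equation}\label{eq:budget}
(1-k\zeta)\sum_j\lambda_j^b\omega_j^b=\EE_*\Big[\sum_{j\in I^b}w_j^b[I^b]\,\Big|\,\cF_b\Big]\le1 .
\end{equation}

Let $\mathcal E$ be the event that
\[
\PP[w_j^b[I]>t\mid D]\le(1+1/\log s)\,\pi_j^b((t,1])
\]
for all $j$, $b$ and $t\in\{0,1/s,\dots,1\}$. Given $\cF_b$, the $\lambda_i$ are independent. By Lemma \ref{lem:dec} and Markov's inequality, each of these inequalities is violated with probability at most $(1+1/\log s)^{-k}$. There are polynomially many of them, so $\PP_*[\mathcal E]\to1$.

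Let $F_j=\{B^{-1}\sum_bf_b(p_j^b/w_j^b[I])\ge1\}$. The map $w\mapsto f_b(p/w)$ is nonnegative and nondecreasing. Rounding the weights up to the grid, we get on $\mathcal E$
\[
\PP[F_j\mid D]\le\frac{1+o(1)}B\sum_b\int f_b\Big(\frac{p_j^b}{v+1/s}\Big)\pi_j^b(dv).
\]
By (A3), $\EE_j[f_b(p_j^b/w)\mid\cF_b]\le\alpha'w$ for every $w>0$. Both $\pi_j^b$ and $V_j^b$ are $\cF_b$-measurable, and therefore
\begin{align}
\sum_j\EE_*\big[q\ell_j1_{F_j\cap G_j\cap\mathcal E}\big]
&\le\frac{\alpha'+o(1)}B\sum_b\Big(\EE_*\sum_j1_{V_j^b}\,q\ell_j^b\omega_j^b+\frac Ns\Big)\nonumber\\
&\le\alpha'+o(1).\label{eq:key}
\end{align}
For the last step, the terms with $\lambda_j^b\ge(1-\rho)q\ell_j^b$ sum to at most $(1+o(1))/(1-\rho)$ by (\ref{eq:budget}). The others have total expectation $sq\cdot o(1/N)=o(1)$ by (\ref{eq:crit}). Then let $\rho\to0$.

Suppose a member of $I$ is rejected, and let $j$ be one that is rejected earliest. Then $A_j$ does not hold, and $F_j$ holds by (\ref{eq:rej}) and Lemma \ref{lem:cal}. Given $D$, the event $\{j\in I\}$ is independent of $F_j$, and off $A_j$ it has probability at most $q\ell_j1_{G_j}$. So (\ref{eq:key}) gives $\PP_*[I\cap R\ne\emptyset]\le\alpha'+o(1)$.

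If $I\cap R=\emptyset$, then $F_j$ holds for every $j\in R$. All but $o_P(s)$ variables satisfy both $G_j$ and $q\ell_j\ge\Lambda^{\eps/2}/s$. By (\ref{eq:key}), the expected number of these for which $F_j\cap\mathcal E$ holds is $O(s\Lambda^{-\eps/2})$. Hence $|R|1\{I\cap R=\emptyset\}=o_P(s)$.
\end{proof}

\subsubsection{Arbitrary tests}
From now on fix $j$, write $u^b=U_j^b/\mu$, and drop $j$ from the statistics $U$, $Z$ and $T$. The ratio $\ell_j^b$ decreases in $u^b$, and for bounded $u^b$,
\begin{equation}\label{eq:ql}
q\ell_j^b=\Lambda^{3+\eps-\kappa-2u^b+o(1)} .
\end{equation}
Under $\PP_j$, the ratio $\ell_j/\ell_j^b$ is independent of $\cF_b$ and equals $\Lambda^{1+o_P(1)}$. Put $u_0=(4-\kappa)/2+\eps$ and $u_1=\sqrt{2+2\eps}$. Then, uniformly on $\{u^b\ge u_0\}$,
\begin{equation}\label{eq:nulllike}
\lambda_j^b\ge q\ell_j^b\,\PP_j[G_j,\ q\ell_j\le\zeta\mid\cF_b]\ge q\ell_j^b\big(\PP_j[G_j\mid\cF_b]-o(1)\big).
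\end{equation}
We also have
\begin{equation}\label{eq:tail}
\PP_j[u^b<-u_1]\le\Lambda^{-2-2\eps}=o(1/N).
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:main}(b)]
If $\kappa>4+2\sqrt2$, then $u_0<-u_1$ for small $\eps$. Take $A_j$ empty, and let $G_j$ and $V_j^b$ be the sure event. Then (\ref{eq:nulllike}) and (\ref{eq:tail}) give (\ref{eq:crit}).
\end{proof}

\subsubsection{One-sided tests}
For part (a) we only have $u_0<-0.9$. To fill the gap, we use variables that could not be rejected even with weight one in every split.

The function $\psi=\Phi/(1-\Phi)$ is increasing and convex, and $1/p_j^b=1+\psi(Z^b)$. Put $c_0=1/\alpha'-1$ and
\[
A_j=\Big\{B^{-1}\sum_b\psi(Z^b)<c_0\Big\}.
\]
Since $f_b(x)\le\alpha'/x$ and the weights are at most one, $j$ is never rejected on $A_j$.

For splits $c\ne b$, orthogonal projection gives
\[
Z^c=\big(\tfrac12+O(\tau)\big)U^b+\big(\tfrac12+O(\tau)\big)Z^b+\xi_c^b+\chi_c^b .
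\]
Here $\xi_c^b$ and $\chi_c^b$ are contrasts of the entries of $D_j$ in the first and second half of split $b$, respectively. They are centered under every $\theta$, and $U^b$, $Z^b$, $(\xi_c^b)_c$ and $(\chi_c^b)_c$ are independent. Balance gives the following second moments, up to $O(\tau)$. Both contrasts have variance $1/4$. The covariance of $\xi_c^b$ with $U^c$ is $-1/4$. Its covariances with $\xi_d^b$ and $U^d$ are zero for $d\notin\{b,c\}$.

Let $v=0.251$, let $\Gamma$ be standard normal, and define
\[
g(t)=\EE\,\psi\big(t-\eps\mu/3+\sqrt v\,\Gamma\big),\qquad
W^b=\Big\{B^{-1}\sum_{c\ne b}g(\xi_c^b)>c_0/4\Big\}\in\cF_b .
\]

We use the Fuk--Nagaev inequality (Nagaev, 1979) in the following form. Let $r>2$, and consider $m$ independent copies of a centered variable with absolute moments $M_2$ and $M_r$. Their average exceeds $x>0$ with probability at most $C_rM_rm^{1-r}x^{-r}+\exp(-c_rmx^2/M_2)$, where $C_r,c_r>0$ depend only on $r$.

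\begin{lemm}\label{lem:stuck}
(i) Under every $\theta$, the event $W^b$ has probability $o(\min(B,\sqrt s)^{-1.9})$. Under $\PP_j$ the same bound holds conditionally on $u^d$ for $d\ne b$, uniformly in $u^d\in[0,2]$.

(ii) Suppose $W^b$ does not hold, $|u^b|\le2$, and some $z=z(u^b)\in[-2,1]$ satisfies
\begin{equation}\label{eq:cover}
u^b+z\le-\eps,\qquad\psi(z\mu)\le c_0B/4,\qquad(1-z)^2+3-2u^b+2\eps\le\kappa .
\end{equation}
Then $\lambda_j^b\ge q\ell_j^b$ for all large $s$.
\end{lemm}
\begin{proof}
(i) We may assume $B\ge2$. The function $g$ is increasing and convex, and it tends to zero pointwise as $s\to\infty$. From $\psi(x)\le C(1+|x|)e^{x^2/2}$ and $1/(2-2v)<0.67$ we get $g(t+1)\le C'e^{0.67t^2}$ for large $s$. Since $2.9\cdot0.67<1/(2v)$, dominated convergence gives $\EE\,g(1+\sqrt v\,\Gamma)^{2.9}\to0$.

Let $m=\min(B-1,\lfloor\sqrt s\rfloor)$, so that $m\tau\to0$. Any $m$ of the $\xi_c^b$ have means at most $1$ and covariance matrix at most $v\,\mathrm{Id}$. This stays true given $u^d\in[0,2]$, because conditioning reduces the covariance matrix and $\mathrm{Cov}(\xi_c^b,U^d)\le O(\tau)$. Adding an independent Gaussian vector and using Jensen's inequality, we get
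\[
\EE\Big(\frac1m\sum_cg(\xi_c^b)-\frac{c_0}8\Big)_+\le\EE\Big(\frac1m\sum_{i=1}^mg(1+\sqrt v\,\Gamma_i)-\frac{c_0}8\Big)_+=o(m^{-1.9}),
\]
with independent standard normal $\Gamma_i$. The last step integrates the Fuk--Nagaev bound with $r=2.9$ over $x\ge c_0/16$. By convexity, averaging over all sets of $m$ indices gives the same bound for the mean over all $c\ne b$. Now apply Markov's inequality.

(ii) Condition on $\cF_b$ and on $Z^b\le z\mu$. For $c\ne b$, the first two terms in the decomposition of $Z^c$ sum to at most $-\eps\mu/3$. So the conditional mean of $\psi(Z^c)$ is at most $g(\xi_c^b)$. The conditional mean of $B^{-1}\sum_c\psi(Z^c)$, now including $c=b$, is then at most $c_0/2$. Hence $A_j$ has conditional probability at least $1/2$, and
\[
\lambda_j^b\ge\tfrac12\zeta\,\PP_*[Z^b\le z\mu]=\Lambda^{-(1-z)^2+o(1)} .
\]
Compare this with (\ref{eq:ql}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(a)]
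We verify the conditions of Lemma \ref{lem:crit}. By passing to subsequences, we may assume that one of the following three cases holds for all $s$.

\emph{Case 1: $B>\Lambda^{1.5}$.} Let $G_j$ and $V_j^b$ be the sure event. By (\ref{eq:nulllike}) and (\ref{eq:tail}), only $u^b\in[-u_1,-0.9]$ remains. Take $z=\min(1,-u^b-1/4)$. The first two conditions in (\ref{eq:cover}) hold, since $\psi(\mu)=\Lambda^{1+o(1)}$. For $u^b\le-5/4$, the third follows from $3+2u_1+2\eps\le\kappa$, which is true for small $\eps$ because $\kappa>3+2\sqrt2$. For $u^b>-5/4$, it follows from $0.35^2+5.5+2\eps<5.7$. Finally, $\PP_j[W^b]=o(\Lambda^{-2.85})=o(1/N)$. This proves (\ref{eq:crit}).

In the other two cases we use $z=-\max(u^b,0)-\eps$ for $u^b\in[-0.9,1.35]$. The first two conditions in (\ref{eq:cover}) hold, since $\psi(z\mu)\to0$. At $\eps=0$, the left side of the third is $4+(u^b)^2\le5.8225$ for $u^b\ge0$, and $4-2u^b\le5.8$ for $u^b<0$. As $\kappa>5.828$, Lemma \ref{lem:stuck} shows that for small $\eps$,
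\begin{equation}\label{eq:middle}
\lambda_j^b\ge q\ell_j^b\quad\mbox{on }\{-0.9\le u^b\le1.35\}\setminus W^b .
\end{equation}
Under $\PP_*$, the variable $U^b-T/\sqrt2$ has mean $o(1)$ and variance $1/2+o(1)$, while $T/\sqrt2=\mu+O_P(1)$. For $B\le\Lambda^{1.5}$, union bounds therefore give
\begin{equation}\label{eq:typical}
\max_b|u^b-1|\le\sqrt{\log B}/\mu+o_P(1),\qquad\PP_*\Big[\bigcup_bW^b\Big]\to0 .
\end{equation}

\emph{Case 2: $B\le\Lambda^{0.24}$.} Let $V_j^b$ be the event in (\ref{eq:middle}) and $G_j=\bigcap_bV_j^b$. Then (\ref{eq:crit}) is immediate. Since $\sqrt{\log B}/\mu\le\sqrt{0.12}<0.35$, (\ref{eq:typical}) gives $\PP_*[G_j]\to1$.

\emph{Case 3: $\Lambda^{0.24}<B\le\Lambda^{1.5}$.} Let $V_j^b=\{u^b\ge-0.9\}\setminus W^b$ and $G_j=\bigcap_bV_j^b$. Again $\PP_*[G_j]\to1$ by (\ref{eq:typical}). By (\ref{eq:middle}), only $u^b>1.35$ remains. By (\ref{eq:nulllike}) and Markov's inequality, it suffices to show that $\PP_j[u^b>1.35,\ G_j\mbox{ fails}]=o(1/N)$.

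We have $\PP_j[u^b>2]\le\Lambda^{-4}$. For $c\ne b$, the difference $U^b-U^c$ has variance $1+o(1)$, so $\PP_j[u^b>1.35,\ u^c<-0.9]\le\Lambda^{-5}$. For every $c$,
\[
\PP_j[1.35<u^b\le2,\ W^c]\le\Lambda^{-1.8225}B^{-1.9}.
\]
This follows from Lemma \ref{lem:stuck}(i), together with the independence of $W^b$ and $u^b$ when $c=b$. Summing over $c$ gives
\[
\PP_j[u^b>1.35,\ G_j\mbox{ fails}]\le\Lambda^{-4}+B\Lambda^{-5}+\Lambda^{-1.8225}B^{-0.9}=O(\Lambda^{-2.03})=o(1/N).\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In \emph{Proceedings of FOCS 2023}.
\item Bretz, F., Maurer, W., Brannath, W., and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Statistics in Medicine}, 28:586--604.
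\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32:962--994.
\item Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{Journal of the Royal Statistical Society B}, 71:1031--1048.
\item Goeman, J. and Finos, L. (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. \emph{Statistical Applications in Genetics and Molecular Biology}, 11(1).
\item Goeman, J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Annals of Statistics}, 38:3782--3810.
\item Gui, Y., Engelman, M., Herd, P., Sicinski, K., Small, D., and Ren, Z. (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.
\item Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. \emph{Biometrika}, 96:1012--1018.
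\item Guo, W. and Romano, J. (2017). Analysis of error control in large scale two-stage multiple hypothesis testing. arXiv:1703.06336.
\item Hommel, G., Bretz, F., and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Statistics in Medicine}, 26:4063--4073.
\item Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6:47--69.
\item Kellerer, H. (1984). Duality theorems for marginal problems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67:399--432.
\item Mandozzi, J. and B\"uhlmann, P. (2015). A sequential rejection testing method for high-dimensional regression with correlated variables. arXiv:1502.03300.
\item Meinshausen, N., Meier, L., and B\"uhlmann, P. (2009). P-values for high-dimensional regression. \emph{Journal of the American Statistical Association}, 104:1671--1681.
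\item Nagaev, S. (1979). Large deviations of sums of independent random variables. \emph{Annals of Probability}, 7:745--789.
\item Nourdin, I., Peccati, G., and Yang, X. (2020). Restricted hypercontractivity on the Poisson space. \emph{Proceedings of the American Mathematical Society}, 148:3617--3632.
\item Rubin, D., Dudoit, S., and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. \emph{Statistical Applications in Genetics and Molecular Biology}, 5(1).
\item Vovk, V., Wang, B., and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. \emph{Annals of Statistics}, 50:351--375.
\item Wasserman, L. and Roeder, K. (2006). Weighted hypothesis testing. arXiv:math/0604172.
\item Yu, L. and Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
\end{list}}

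\end{document}
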